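# Limits of Template-based Cuts for the Maximum-impact Coloring Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *maximum-impact coloring* problem asks for a proper $k$-coloring of a graph $G$ that makes as many edges as possible of a second graph $H$ monochromatic. Braga and Marenco generate cuts for this problem by applying two procedures to a pool of small inequalities, called templates. To bound what a larger pool can achieve, we study the relaxation given by all valid inequalities that involve at most $r$ edges of $H$. For interval graphs $G$, which model classroom assignment, we prove that its worst-case integrality gap lies between $k^2/(4r)$ and $O(k^2\log k)$, is never less than $k$, and tends to exactly $k$ when $k$ is fixed and $r$ grows. For chordal graphs $G$, the gap is exactly $2^{k-1}$ when $r=1$ and is at least $2^{k-1}/(k+2)$ for every $r$. The lower bounds hold with $H$ a matching, and so apply to all valid cuts that the procedures derive from templates with at most $r$ edges of $H$.

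*Keywords:* coloring, integer programming, integrality gap, sparse cutting planes.

## 1 Introduction

When classrooms are assigned to lectures, simultaneous lectures need different rooms, while lectures of the same course should preferably share one. The first condition defines an interval graph $G=(V,E_G)$, and the second defines a graph $H=(V,E_H)$ with $E_G\cap E_H=\emptyset$. We call the edges of $H$ *requests*, and say that a coloring *grants* a request if its ends have the same color. Given a set $C$ of $k\ge\chi(G)$ colors, the *maximum-impact coloring* problem (MICP) asks for a proper coloring of $G$ granting as many requests as possible. With $G$ chordal, the same problem arises in register coalescing [3].

Braga, Delle Donne, Linfati and Marenco [4] introduced an integer programming formulation for MICP and found several families of facets. Braga and Marenco [5] unified many of these families through two procedures, which replace a color by a set of colors and an edge by a clique. Their separation algorithm applies the procedures to five *templates*, and solves almost all of their real instances at the root node. Since the pool of templates is configurable, it is natural to ask how strong the method can become.

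Dey, Molinaro and Wang [8] bound the strength of sparse cuts in terms of the sparsity pattern of the constraint matrix. Closer to our question are the works of Trevisan [13] and of Bodirsky and Král' [2], who ask what fraction of a set of constraints can be satisfied when every $r$ of them can. In their setting any constraint may be violated, whereas here all constraints of $G$ must be kept. We know of no earlier worst-case analysis of the cuts in [4,5].

In this work we admit *every* valid inequality with at most $r$ request variables and any number of assignment variables. Let $\gamma^{\rm int}_r(k)$ and $\gamma^{\rm ch}_r(k)$ be the worst-case integrality gaps of this relaxation for interval and chordal graphs $G$, respectively. For all $k\ge2$ and $r\ge1$ we prove

$$\max\left\{k,\ \frac1r\left\lfloor\frac{(k+1)^2}{4}\right\rfloor\right\}\le\gamma^{\rm int}_r(k)\le 6k^2\log_2(4k),\qquad \lim_{r\to\infty}\gamma^{\rm int}_r(k)=k,$$

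$$\frac{2^{k-1}}{\min\{r,k+2\}}\le\gamma^{\rm ch}_r(k)\le 2^{k-1}.$$

Thus a fixed pool leaves a gap at least quadratic in the number of classrooms, even when no course has more than two lectures. A pool chosen after $k$ is known still leaves a gap of at least $k$. The upper bounds concern the whole relaxation, and do not provide a pool or a separation algorithm.

The lower bound $k$ adapts the standard use of sparse random instances against local relaxations (see, e.g., [7]). The main contributions are the matching upper bound, the nearly quadratic upper bound, and the chordal constructions.

Section 2 defines the relaxation, and Section 3 restates MICP in terms of switching networks. Section 4 proves the lower bounds, Sections 5 and 6 prove the upper bounds, and Section 7 lists open questions.

## 2 Integer programming formulation

Throughout, $C=[k]=\{1,\dots,k\}$ with $k\ge\max\{2,\chi(G)\}$. The formulation of [4] has binary *assignment variables* $x_{ic}$ and binary *impact variables* $y_{ij}$. It maximizes $\sum_{e\in E_H}y_e$ subject to

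$$\begin{aligned}
\textstyle\sum_{c\in C}x_{ic}&=1 && i\in V,\\
x_{ic}+x_{jc}&\le1 && ij\in E_G,\ c\in C,\\
y_{ij}&\le 1\pm(x_{ic}-x_{jc}) && ij\in E_H,\ c\in C.
\end{aligned}$$

Hence $x$ is a proper coloring, and $y_e$ may equal $1$ only if $e$ is granted. Let $\mathcal P$ be the convex hull of the feasible solutions, and let $z^*$ be the optimal value.

**Definition 2.1** An inequality $\pi x+\mu y\le\pi_0$ is *$r$-local* if $\mu$ has at most $r$ nonzero entries. For $r\ge1$, let $\mathcal P^r$ be the set of points satisfying all $r$-local inequalities valid for $\mathcal P$, and let $z^r$ be the maximum of $\sum_e y_e$ over $\mathcal P^r$. We define $\gamma_r^{\rm int}(k)$ and $\gamma_r^{\rm ch}(k)$ as the suprema of $z^r/z^*$ over the instances with $k$ colors and $z^*>0$ in which $G$ is an interval graph and a chordal graph, respectively.

The model constraints are $1$-local, as are all valid inequalities in $x$ alone. Validity may depend on the entire instance. This excludes trivial lower bounds: with two colors, a request joining the ends of a long odd path cannot be granted, although no bounded subinstance shows this.

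**Proposition 2.2** *Suppose that $H$ is a matching. Every valid cut obtained from $r$-local templates by repeatedly applying the procedures of [5] to subinstances is $r$-local. For the five templates of [5], every such cut is $1$-local.*

**Proof.** Procedure 1 of [5] leaves $\mu$ unchanged. Procedure 2 creates new impact terms only from two edges of $H$ with a common end, and a matching has no such pair. Two of the five templates also require such a pair, and the other three are $1$-local. ∎

**Lemma 2.3** *A vector $y\ge0$ extends to a point $(x,y)\in\mathcal P^r$ if and only if, for every set $F$ of at most $r$ requests, some random proper coloring grants each $e\in F$ with probability at least $y_e$.*

**Proof.** If $(x,y)\in\mathcal P^r$, then $(x,y|_F)$ satisfies all valid inequalities of the corresponding projection of $\mathcal P$. It is therefore a convex combination of projected feasible solutions, which gives the random coloring.

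Conversely, take the random coloring for $F$ and permute its colors uniformly at random. Set the impact variable of each granted $e\in F$ to $1$ with a suitable probability, and all others to $0$. The mean is a point of $\mathcal P$ that has $x\equiv1/k$ and agrees with $y$ on $F$. As $F$ is arbitrary, this $x$ gives $(x,y)\in\mathcal P^r$. ∎

In particular, $z^1$ is the number of requests that can be granted individually. Granting a uniformly chosen member of $F$ shows that

$$z^1/r\le z^r\le z^1.\tag{1}$$

## 3 Switching networks

We describe colorings by products of permutations, an idea that appears in the work of Garey, Johnson, Miller and Papadimitriou [10].

**Definition 3.1** A *network* on the *wires* $[k]$ is a rooted tree in which each edge carries a pair of wires, called a *switch*. A *setting* turns each switch on or off. At the root, wire $a$ has color $a$. Along an edge, the two wires of its switch exchange colors if the switch is on, and nothing else changes. A *point* is a pair (wire, node). A *request* joins two points and is granted if they have the same color. Repeated requests are allowed.

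A *mixer* on a set $W$ of wires is a sequence of switches within $W$ that can perform every permutation of $W$. Listing all pairs in $W$, and repeating the list $|W|$ times, gives a mixer.

An instance of MICP and a network with requests are *equivalent* if, under some bijection between their requests, the same sets can be granted simultaneously. By Lemma 2.3, these sets determine $z^*$ and every $z^r$. We use the classical fact that chordal graphs are the intersection graphs of subtrees of a tree, or equivalently the graphs having a tree decomposition into cliques [11]. For interval graphs the tree can be taken to be a path.

**Lemma 3.2** *Every instance with $G$ chordal is equivalent to a network with requests. Every network with requests is equivalent to an instance with $G$ chordal and $H$ a matching. Both statements also hold for interval graphs and networks that are paths rooted at one end.*

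**Proof.** Take a tree decomposition of $G$ into cliques, add an empty root bag, and fix a proper coloring $f:V\to[k]$. Replace each tree edge $BB'$ by a mixer on $[k]\setminus f(B\cap B')$, contracting the edge if the mixer is empty. In any setting, the point $(f(v),B)$ has the same color for all bags $B\ni v$. Giving this color to $v$ yields a proper coloring. Conversely, any proper coloring is obtained by setting the mixers from the root down.

Now take a network, and label each edge by its switch. Replace each node $t$ by a path, attaching the parent edge to its first node and the child edges to its last. This path has two consecutive edges labeled $\{a\}$ for each request end at $(a,t)$. For each wire $a$, consider the components obtained by deleting the edges whose labels contain $a$. Let $G$ be the intersection graph of all these subtrees.

Each node lies in $k$ subtrees, one per wire, and these must receive all $k$ colors. So a coloring of $G$ is proper exactly when it is bijective at the root, preserves the colors of all wires across edges labeled $\{a\}$, and performs either nothing or the exchange across each switch. Each request end has its own one-node subtree. Joining these in pairs gives the matching $H$, which is disjoint from $E_G$. ∎

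From now on we work with networks.

## 4 Lower bounds

By Lemma 3.2, all examples in this section can be realized with $H$ a matching, so Proposition 2.2 applies to them.

**Theorem 4.1** *For all $k\ge2$ and $r\ge1$, we have $\gamma^{\rm int}_r(k)\ge\lfloor(k+1)^2/4\rfloor/r$.*

**Proof.** Let $p=\lfloor(k+1)/2\rfloor$, $A=\{1,\dots,p\}$ and $B=\{p,\dots,k\}$. Take a mixer on $A$ followed by a mixer on $B$. Join every wire of $A$ at the first node to every wire of $B$ at the last node. Each of these $\lfloor(k+1)^2/4\rfloor$ requests can be granted. A color passing from $A$ to $B$ must be on wire $p$ between the mixers, so $z^*=1$. Now apply (1). ∎

For example, with $20$ classrooms the cuts of [5] can leave a gap of $110$. Chordal graphs allow much larger gaps, because a network can branch after each switch.

**Definition 4.2** The network $T_k$ has the empty sequence as its root. For $1\le i\le k-1$, its nodes at depth $i$ are the sequences $(w_1,\dots,w_i)$ with $w_1=1$ and $w_{j+1}\in\{w_j,j+1\}$. The edge from $(w_1,\dots,w_{i-1})$ to $(w_1,\dots,w_i)$ carries the switch $\{w_i,i+1\}$.

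Along any branch, each switch combines one output of the previous switch with a wire that has not been used yet.

**Theorem 4.3** *For all $k\ge2$ and $r\ge1$, we have $\gamma^{\rm ch}_r(k)\ge2^{k-1}/r$.*

**Proof.** At each leaf of $T_k$, join both wires of the last switch to wire $1$ at the root. Each of these $2^{k-1}$ requests can be granted by sending color $1$ along $w_1,w_2,\dots$. In any setting, by induction, color $1$ enters exactly one switch at each depth. Hence $z^*=1$, and (1) applies. ∎

To obtain bounds independent of $r$, we use networks with $n$ *left gadgets* and $n$ *right gadgets*. We add $m$ independent, identically distributed requests. Each joins a uniformly random left gadget to an independent, uniformly random right gadget. The requests thus form a bipartite multigraph on the gadgets.

**Lemma 4.4** *Let $K$ and $p>0$ be constants. Suppose that, for all $n$ and $m$, such a construction has the following properties.*

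*(i) Any set of requests forming a forest on the gadgets can be granted simultaneously.*

*(ii) There is a list of at most $K^n$ events for a single random request, each of probability at most $p$, such that for every outcome and every setting, one of these events holds for all granted requests.*

*Then for every $\beta<1/p$ there is $\delta>0$ such that, for arbitrarily large $m$, some outcome satisfies $z^{\lfloor\delta m\rfloor}\ge\beta z^*>0$.*

**Proof.** We may assume $\beta>0$. Choose $0<\varepsilon<1/2$ with $(1-\varepsilon)(1-2\varepsilon)\ge\beta(p+\varepsilon)$. Fix a positive integer $d$ with $2\varepsilon^2d>\ln K$, put $m=dn$, and let $n$ grow. By Hoeffding's inequality and (ii),
$$\Pr[z^*>(p+\varepsilon)m]\le K^n\exp(-2\varepsilon^2m)=o(1).$$
The expected number of cycles of length $j$ in the multigraph is at most $2d^j$. Thus, with probability $1-o(1)$, at most $\varepsilon m$ requests lie on cycles of length at most $1/\varepsilon$.

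For $j\le n$, the probability that some $j$ requests touch at most $v=\lfloor(1-\varepsilon)j\rfloor$ gadgets is zero if $v=0$, and otherwise is at most
$$\binom mj\binom{2n}v\Big(\frac vn\Big)^{2j}\le\Big(\frac{3dn}j\Big)^j6^j\Big(\frac jn\Big)^{2j-v}\le\big(18d\,(j/n)^\varepsilon\big)^j.$$
Choose $\delta>0$ with $18d(\delta d)^\varepsilon\le1/3$. These bounds sum to at most $1/2$ over $1\le j\le\delta m$. For large $n$ we can therefore fix an outcome with all three desired properties.

Set $y_e=0$ on the short cycles and $y_e=1-2\varepsilon$ elsewhere. Let $F$ consist of at most $\delta m$ requests with $y_e>0$. A connected subset of $F$ with $j$ edges is either a tree, or has $j>1/\varepsilon$ and more than $(1-\varepsilon)j$ vertices. In both cases it contains a tree with at least $(1-2\varepsilon)j$ edges. Hence $y(F')\le\operatorname{rank}(F')$ in the graphic matroid for all $F'\subseteq F$.

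By Edmonds' theorem [9], a nonnegative vector satisfying these rank inequalities is a convex combination of incidence vectors of forests. Property (i) and Lemma 2.3 give $z^{\lfloor\delta m\rfloor}\ge(1-\varepsilon)(1-2\varepsilon)m\ge\beta z^*$. Finally, $z^*\ge1$ by (i). ∎

**Theorem 4.5** *For all $k\ge2$ and $r\ge1$,*
$$\gamma_r^{\rm int}(k)\ge k\qquad\text{and}\qquad\gamma^{\rm ch}_r(k)\ge\frac{2^{k-1}}{k+2}.$$
*Moreover, in each case and for every $\beta$ below the stated bound, there are $\delta=\delta(k,\beta)>0$ and instances with arbitrarily many requests such that $z^{\lfloor\delta|E_H|\rfloor}\ge\beta z^*>0$.*

**Proof.** We apply Lemma 4.4 twice.

*Interval graphs.* Take $2n$ consecutive mixers on $[k]$. The gadgets are the nodes at which these mixers end. A request chooses a uniformly random wire at each of its two gadgets. The colors can be arranged arbitrarily and independently at the gadgets, so (i) follows by treating each tree of a forest from its root outward. Each of the $(k!)^{2n}$ arrangements grants a random request with probability $1/k$, which gives (ii).

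*Chordal graphs.* The left gadgets are copies of $T_k$. The right gadgets are copies in which each wire $j$ in a switch is replaced by $k+1-j$. All copies share their root. A request chooses independent, uniformly random leaves in its two gadgets. For each chosen leaf we add a new sibling, entered by a *private* copy of the leaf's switch. The request joins wire $k$ at the new left node to wire $1$ at the new right node.

If its private switch is off, a left end has color $k$ and a right end has color $1$, whatever the other switches do. A left gadget can also deliver color $1$ to any one of its request ends, while all its other private switches stay off. Likewise, a right gadget can deliver color $k$ to any one end. Given a forest of requests, root its trees and let every gadget make this delivery for the request leading to its parent. This proves (i).

For (ii), fix a setting of the nonprivate switches. There are at most $K^n$ of these, with $K$ depending only on $k$. For a random left leaf $(w_1,\dots,w_{k-1})$, let $Z_i$ be the color on wire $w_i$ just before the $i$th switch of its branch. Then $Z_1=1$. The outputs of that switch have colors $Z_i$ and $i+1$, and $w_{i+1}$ picks one of them uniformly. So $Z_{i+1}$ equals $Z_i$ or $i+1$, each with conditional probability $1/2$.

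Whatever the private switch does, the left end has a color in $\{Z_{k-1},k\}$. Color $j$ belongs to this set with probability
$$\alpha_1=2^{2-k},\qquad \alpha_j=2^{j-k}\quad(2\le j\le k).$$
The corresponding set at the right end is independent of this one, and contains $j$ with probability $\alpha_{k+1-j}$. A request can be granted only if the two sets meet, an event of probability at most
$$\sum_{j=1}^k\alpha_j\alpha_{k+1-j}=(k-2)2^{1-k}+2\cdot2^{2-k}=(k+2)2^{1-k}.\qquad∎$$

## 5 Upper bounds with one impact variable

The first bound uses an observation familiar from regular branching programs [6]: the set of reachable wires can grow at most $k-1$ times.

**Theorem 5.1** *If $G$ is chordal, then $z^1\le2^{k-1}z^*$. Hence $\gamma_1^{\rm ch}(k)=2^{k-1}$.*

**Proof.** Set the switches independently and uniformly. Follow the color of one end of a request along the tree path to the other end. In either direction, a switch averages the probabilities that this color is on its two wires. The smallest positive probability decreases only when the support grows, and then by a factor of at most $2$. So every request that can be granted is granted with probability at least $2^{1-k}$. ∎

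For the rest of the paper the network is a path, with nodes $0,\dots,N$, called *times*. Switch $i$ lies between times $i-1$ and $i$. An interval $[i,j]$ of switches *starts* at time $i-1$ and *ends* at time $j$.

Fix distinct wires $a$ and $b$. An interval is *good* if some setting takes the color on $a$ at its start to $b$ at its end. A *link* is an inclusion-minimal good interval. Number the links $I_1,I_2,\dots$ from left to right, so that both their left and their right ends increase strictly. For each link fix a *route*, that is, a possible trajectory of a color from $a$ to $b$. A route *meets* a switch of its link if it arrives on one of the two wires of that switch.

**Lemma 5.2** *(i) If a route meets a switch containing $a$ (respectively $b$), then this is the first (respectively last) switch of its link.*

*(ii) Distinct routes meet no common switch.*

*(iii) The links $I_h$ and $I_{h+k}$ are disjoint.*

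**Proof.** If (i) failed, the route could be started or ended at that switch, giving a shorter good interval.

Let $g<h$, and let switch $i$ belong to $I_g\cap I_h$. Suppose that both routes meet it, or that both are on the same wire just before it. Following route $h$ up to this switch and route $g$ afterward shows that $I_g\cap I_h$ is good, contrary to minimality. This proves (ii). It also shows that a switch belongs to at most $k$ links. If $I_h$ and $I_{h+k}$ shared a switch, it would belong to all of $I_h,\dots,I_{h+k}$, so (iii) follows. ∎

Call an interval an *exchange* if some setting of it takes the color on $a$ to $b$ and the color on $b$ to $a$. The other wires may be permuted in any way. An interval containing an exchange is itself an exchange.

**Lemma 5.3** *An interval containing $k^2$ disjoint links is an exchange.*

**Proof.** Let $X_t$ be the set of ordered pairs of wires to which the colors initially on $(a,b)$ can be brought by time $t$. These sets increase with $t$ and have fewer than $k^2$ elements, so $X_t$ is constant throughout one of the links. It is then invariant under the group generated by the transpositions in that link. These transpositions connect $a$ to $b$, so the group contains the transposition of $a$ and $b$. Since $(a,b)\in X_t$, also $(b,a)\in X_t$. ∎

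**Theorem 5.4** *If $G$ is an interval graph, then $z^1\le6k^2\log_2(4k)\,z^*$.*

**Proof.** Turning every switch off grants all requests with both ends on one wire, so there are at most $z^*$ of these. Now fix $a\ne b$, and consider the requests from $(a,s)$ to $(b,t)$, with $s\le t$, that can be granted. For each of them, the interval $J=[s+1,t]$ contains $\ell\ge1$ links, and these are consecutive.

*Requests with $\ell<2k^3$.* Given a set $S$ of links, turn on exactly the switches at which their routes change wire. We claim that the request is granted if exactly one link $I_h\in S$ is contained in $J$.

Suppose that a switch of $J$ before $I_h$ contains $a$ and is on. By Lemma 5.2(i), it begins another link of $S$. That link ends before $I_h$ does, so it lies in $J$, a contradiction. Thus the color of $(a,s)$ stays on $a$ until $I_h$ starts. By Lemma 5.2(ii), it then follows the route to $b$. By the symmetric argument it stays on $b$ until time $t$, which proves the claim.

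For a power of two $q$, let $S$ consist of the links whose indices lie in a random residue class modulo $q$. Each request with $\ell<q\le2\ell$ is granted with probability at least $\ell/q\ge1/2$, so there are at most $2z^*$ such requests. At most $3\log_2k+2$ values of $q$ are needed.

*Requests with $\ell\ge2k^3$.* Cut the network greedily from the left into shortest exchanges, called *blocks*, and a remainder containing no exchange. Every exchange contains the last switch of some block. By Lemmas 5.2(iii) and 5.3, $J$ contains two disjoint exchanges, and hence a whole block.

Independently for each block, with probability $1/2$ set it to exchange $a$ and $b$, and otherwise turn all its switches off. Turn the remainder off. The request is granted if the at most two blocks that $J$ cuts are off, and an odd number of the blocks inside $J$ perform their exchange. This has probability at least $1/8$, so there are at most $8z^*$ such requests.

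Summing over the ordered pairs $(a,b)$ gives
$$z^1\le\big(1+k(k-1)(6\log_2k+12)\big)z^*\le6k^2\log_2(4k)\,z^*.\qquad∎$$

## 6 The limit for interval graphs

We now show that the bound $k$ in Theorem 4.5 is best possible. The difficulty is that Lemma 2.3 gives unrelated distributions for different sets of requests. We decompose the network into a tree of bounded height, use Helly's theorem to choose one distribution on this tree, and then perturb that distribution. The decomposition is in the spirit of Simon's factorization forests [12], combined with the shifting technique (see [1]).

**Definition 6.1** A *box* $(W,I)$ consists of a set $W$ of wires and an interval $I$ of switches, each of which is contained in $W$ or disjoint from $W$. Those contained in $W$ are its *own* switches. A point $(a,t)$ with $a\in W$ *lies in* the box if $t$ is between the start and the end of $I$, and is *interior* if $t$ is strictly between them. Two boxes are *disjoint* if their sets $W\times I$ are disjoint.

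A *chain* is a box cut in time into nonempty boxes $R_0,Q_1,R_1,\dots,Q_q,R_q$ on the same wires, with $q\ge0$, where the own switches of each $R_i$ form a mixer on these wires. The $R_i$ are its *mixers* and the $Q_i$ are its *cells*.

Disjoint boxes have disjoint interiors. We regard a single switch as a box on two wires, and the whole network as one more cell.

**Lemma 6.2** *For every integer $M\ge2$ there is $D=D(k,M)$ with the following property. Given a path network with nonnegative weights on its points, there is a tree of cells with at most $k$ levels, rooted at the whole network, such that:*

*(i) each cell contains at most $D$ pairwise disjoint boxes, its* atoms, *whose own switches partition those of the cell;*

*(ii) each atom is a single switch or a chain, and the children of a cell are the cells of its chain atoms;*

*(iii) the points interior to the mixers of these chains carry at most a fraction $k/M$ of the total weight.*

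**Proof.** We describe a recursive procedure that takes a box $(W,I)$ and returns a list of atoms. If $|W|=1$ or $I$ is empty, the list is empty.

Otherwise, cut $I$ greedily into *epochs*, which are shortest intervals whose own switches form a connected graph on $W$, and a remainder. An epoch without its last switch splits, according to connected components, into at most $k$ boxes on fewer wires. So does the remainder. Apply the procedure to all these smaller boxes.

Any $L=k!$ consecutive epochs form a mixer. Indeed, the set of attainable permutations increases with time. If it does not grow during an epoch, then it is invariant under the whole symmetric group on $W$, and so equals that group.

Form consecutive groups of $L$ epochs, leaving fewer than $L$ epochs at the end. Select the groups in one residue class modulo $M$, so that their interiors carry at most a fraction $1/M$ of the weight interior to $(W,I)$. The selected groups cut the rest of $I$ into *stretches* of at most $ML$ epochs each, counting the remainder as an epoch. The *list of a stretch* consists of the last switches of its complete epochs and the lists returned for its smaller boxes.

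If any groups are selected, they are the mixers of a chain on $W$. The stretches between them are its cells, and their lists are their atoms. The procedure returns this chain, if it exists, together with the lists of the at most two other stretches.

The atoms of the root are those returned for the whole network. All lists formed for a box on $w$ wires have size at most $D_w$, where $D_1=0$ and $D_w=1+2ML(1+kD_{w-1})$. Take $D=D_k$. Chains have at least two wires, and the chains in a nonroot cell have fewer wires than that cell, so the tree has at most $k$ levels. Finally, there are at most $k$ recursion depths, and boxes at the same depth are disjoint. This gives (iii). ∎

The *state* of a cell records the permutation performed by each of its atoms. For a nonroot cell it also records the *entry permutation*, which is the permutation performed by the part of its chain that precedes it. Each cell has at most $K=(k!)^{D+1}$ states.

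*Every choice of states for all cells is realized by a setting.* To see this, work upward from the leaves. Set the single switches as prescribed. In each chain, choose $R_{i-1}$ to produce the entry permutation of $Q_i$, and choose $R_q$ to produce the prescribed permutation of the whole chain.

**Lemma 6.3** *Let each node of a finite rooted tree with at most $h$ levels have at most $K$ states. Consider finitely many constraints $\Pr[\mathcal E_j]\ge y_j$ on a random choice of states for all nodes, where each event $\mathcal E_j$ depends only on the states along one path from the root. If every set of at most $K^{h^2}$ constraints can be satisfied, then all can be satisfied simultaneously.*

**Proof.** Put $\Lambda=K^h$. For each node $t$ at level $i$, where the root has level $1$, we construct a distribution $\nu_t$ on the states of the path from the root to $t$. It extends the distribution chosen for the parent of $t$, and any $\Lambda^{h-i}$ constraints can be satisfied by a distribution with marginal $\nu_t$. The hypothesis is this property for the empty path, at level $0$.

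Suppose that the parent's distribution has been chosen. For each set $F$ of at most $\Lambda^{h-i}$ constraints, consider the distributions that satisfy $F$ and extend the parent's distribution. Let $Z_F$ be the set of their marginals on the path to $t$. The sets $Z_F$ are convex and lie in a simplex of dimension at most $\Lambda-1$. By the property of the parent, any $\Lambda$ of them intersect. Helly's theorem gives a common point $\nu_t$.

Now sample the states from the root down, drawing the state of $t$ from $\nu_t$ conditioned on its ancestors. The path to $t$ has distribution $\nu_t$. A constraint depending on this path is satisfied by some distribution with marginal $\nu_t$, and hence by ours. ∎

**Theorem 6.4** *For all integers $k\ge2$ and $M>2k$ there is $r=r(k,M)$ such that every instance with $k$ colors and $G$ an interval graph satisfies*
$$z^*\ge\frac1k\Big(1-\frac{2k}M\Big)z^r.$$
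*Consequently, $\lim_{r\to\infty}\gamma^{\rm int}_r(k)=k$.*

**Proof.** Let $D$ and $K$ be as above, put $r=K^{k^2}$, and take $(x,y)\in\mathcal P^r$. Let each request $e$ put weight $y_e$ on each of its ends, and apply Lemma 6.2. Discard the requests that have an end interior to a mixer. Their total $y$-value is at most $(2k/M)\sum_ey_e$. It suffices to construct a random setting that grants each remaining request $e$ with probability at least $y_e/k$.

*Choosing the states.* Each end $u$ of a remaining request determines a path of cells. Start at the root. As long as $u$ is interior to a chain of the current cell, move to the unique cell of that chain in which $u$ lies.

For a request $e=uv$, let $Q$ be the last cell common to the two paths. When analyzing $e$, we name the colors by the wires they occupy at the start of $Q$. With these names, the color $c(u)$ is determined by the atom permutations of $Q$ and the states below $Q$ on the path of $u$. For each chain $A$ of $Q$, the set $S_A$ of colors on its wires is determined by the atom permutations of $Q$.

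We impose the following constraints for $e$:

- if neither end is interior to a chain of $Q$, then $\Pr[c(u)=c(v)]\ge y_e$;
- if $v$ is interior to a chain $B$ of $Q$, then $\Pr[c(u)\in S_B]\ge y_e$;
- if $u$ is interior to a chain $A$ of $Q$, then $\Pr[c(v)\in S_A]\ge y_e$.

Each event depends on one path from the root, and holds whenever $e$ is granted. By Lemma 2.3, any $r$ of the constraints can be satisfied. Lemma 6.3 gives a distribution $\nu$ satisfying all of them. Sample the states from $\nu$.

*Scrambling.* Independently of this sample, mark some cells as *active*, starting with the root. In an active cell on $w$ wires, each chain is *scrambled* independently, with probability $a/w$ if it has $a$ wires. The cells of scrambled chains are active. All other nonroot cells are inactive, and their chains are not scrambled. The probabilities telescope, so a cell on $w$ wires is active with probability $w/k$.

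Replace the entry permutation of every nonroot active cell by an independent uniform permutation, and realize the resulting states by a setting. No atom permutation is changed, so the sets $S_A$ keep their sampled values.

Let the cell $Q$ of $e=uv$ have $w$ wires, and condition on $Q$ being active. We must show that $e$ is granted with probability at least $y_e/w$. If $u$ is not interior to a scrambled chain of $Q$, then no state below $Q$ on its path changes, and $c(u)$ keeps its sampled value. If $u$ is interior to a scrambled chain $A$ of $Q$, then the new entry permutation of the next cell on its path makes $c(u)$ uniform on $S_A$, conditionally on all other random choices. This permutation does not affect $c(v)$. The same statements hold with $u$ and $v$ interchanged. There are four cases.

1. *Neither end is interior to a chain of $Q$.* The probability is at least $y_e$.

2. *Only one end, say $v$, is interior to a chain $B$ of $Q$, which has $b$ wires.* The chain is scrambled with probability $b/w$, and then $e$ is granted with probability $\Pr_\nu[c(u)\in S_B]/b$. The product is at least $y_e/w$.

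3. *Both ends are interior to the same chain of $Q$, which has $a$ wires.* They lie in different cells of this chain, so the probability is at least $(a/w)(1/a)\ge y_e/w$.

4. *The ends $u$ and $v$ are interior to distinct chains $A$ and $B$ of $Q$, which have $a$ and $b$ wires.* If only $B$ is scrambled, then $e$ is granted with probability at least $y_e/b$. If only $A$ is scrambled, the probability is at least $y_e/a$. If both are scrambled, it is $\mathbb E|S_A\cap S_B|/(ab)$. Both sets lie among the $w$ colors of $Q$, so
$$|S_A\cap S_B|\ge\max\{0,a+b-w\}\ge y_e(a+b-w).$$
The total probability is therefore at least
$$\Big(1-\frac aw\Big)\frac bw\cdot\frac{y_e}b+\Big(1-\frac bw\Big)\frac aw\cdot\frac{y_e}a+\frac{ab}{w^2}\cdot\frac{y_e(a+b-w)}{ab}=\frac{y_e}w.$$

This proves the inequality. Since $\gamma_r^{\rm int}(k)$ is nonincreasing in $r$, letting $M$ grow and using Theorem 4.5 gives the limit. ∎

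Taking $y\equiv1$ gives a purely combinatorial consequence.

**Corollary 6.5** *For every $k\ge2$ and $\varepsilon>0$ there is $r$ with the following property. If $G$ is an interval graph and every set of at most $r$ requests is granted by some proper $k$-coloring, then some proper $k$-coloring grants at least $|E_H|/(k+\varepsilon)$ requests.*

## 7 Conclusions

For interval conflict graphs and fixed $k$, the value $k$ is a sharp threshold. A number of impact variables per inequality that depends only on $k$ and $\varepsilon$ gives a gap of at most $k+\varepsilon$, while even a small constant fraction of all impact variables can leave a gap of $k-\varepsilon$. For chordal conflict graphs, no bounded number of impact variables improves the worst-case gap obtained with one by more than a factor $k+2$. The good results reported in [5] therefore depend on features of real timetables beyond their interval structure.

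Several questions remain open. We do not know whether the logarithm in Theorem 5.4 is necessary, or where the limit of $\gamma_r^{\rm ch}(k)$ lies between $2^{k-1}/(k+2)$ and $2^{k-1}$. The value of $r$ in Theorem 6.4 is very large, and it would be useful to know whether a value polynomial in $k$ already gives a gap of $O(k)$.
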